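# A Short Convex Hull Proof for the Single-Unit Commitment Problem with Start-up and Shut-down Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gentile, Morales-España and Ramos described the convex hull of the operation of one thermal unit subject to 1) generation limits, 2) start-up and shut-down capabilities lying between those limits, and 3) minimum up and down times. This paper gives a short, self-contained proof of their theorem. A fractional commitment is split into integer schedules in one pass through the time horizon, and the power output is then shared in proportion to capacity. One construction covers all minimum up and down times. It needs no extended formulation, total unimodularity, Fourier-Motzkin elimination or earlier integrality result.

*Keywords:* Unit Commitment (UC), Mixed-Integer Programming (MIP), Convex hull description.

## 1. Introduction

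In the Unit Commitment (UC) problem, one decides when each generating unit is online and how much it produces. Mixed-Integer Programming (MIP) solvers benefit from tight descriptions of the individual units. The minimum up and down time constraints have been studied by Lee et al. [6], Malkin [7], Rajan and Takriti [10], and Queyranne and Wolsey [9]. Elgersma et al. [1] give a recent overview that includes more detailed models.

Gentile et al. [2, Theorem 5], strengthening a formulation from [8], obtained the convex hull when generation limits and start-up and shut-down capabilities are added. Their proof has two parts. For a minimum up time of at least two periods, it combines the integrality theorem of [10] with a lemma on adding continuous variables. For a minimum up time of one period, it introduces eight families of auxiliary variables, applies the Ghouila-Houri criterion for total unimodularity, and returns to the original space by Fourier-Motzkin elimination.

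The contribution of this paper is a direct proof that replaces both parts, including the appeal to [10]. We regard a fractional point as the average of many copies of the unit. The minimum up and down time inequalities say exactly that enough copies are free to switch in each period. When the minimum up time is one, the output has two upper bounds, and we shut down first the copies that have just started. The same bound is then the smaller one for every copy, so no capacity is lost in the decomposition.

The devices used have earlier sources. Building a convex combination period by period is the approach of Rajan and Takriti [10] to the minimum up/down polytope; Hua and Baldick [4, Appendix] corrected that argument. Encoding a convex combination by subsets of an interval is the method of Zuckerberg [11], in the form given by Gupte et al. [3]. The closest work in spirit is that of Knueven et al. [5], who show that the aggregated schedule of identical fast-ramping units can be split into individual schedules. To our knowledge, the rule of shutting down the most recently started unit first is also theirs. What we add is that this rule, inserted in the induction and combined with the identity (15) below, proves the whole convex hull theorem.

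Section 2 fixes the notation and Section 3 recalls the formulation. Section 4 contains the proof, and Section 5 concludes.

## 2. Notation

We consider one unit over the periods $t=1,\dots,T$, with $T\ge 2$.

### 2.1. Parameters of the Unit

- $\overline P/\underline P$: maximum/minimum output.
- $SU/SD$: start-up/shut-down capability.
- $TU/TD$: minimum up/down time, both positive integers.

The capabilities are output levels of an online unit, so $\underline P\le SU,SD\le\overline P$. This assumption is implicit in [2]; Remark 5 determines its exact role.

### 2.2. Variables

- $u_t$, for $t=1,\dots,T$: indicates that the unit is online in period $t$.
- $v_t/w_t$, for $t=2,\dots,T$: indicates a start-up/shut-down in period $t$.
- $p_t$, for $t=1,\dots,T$: output above $\underline P$ in period $t$.

We write $z=(u,v,w)$ and set $v_j=w_j=0$ for $j\notin\{2,\dots,T\}$.

## 3. Modeling the Unit

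We recall the formulation of [2], with the same numbering. The switching logic and the minimum up and down times are expressed by

$$u_t-u_{t-1}=v_t-w_t\qquad t=2,\dots,T \tag{1}$$

$$\sum_{j=t-TU+1}^{t}v_j\le u_t\qquad t=2,\dots,T \tag{2}$$

$$\sum_{j=t-TD+1}^{t}w_j\le 1-u_t\qquad t=2,\dots,T. \tag{3}$$

For $TU\ge2$, the output is limited by

$$p_1\le(\overline P-\underline P)u_1-(\overline P-SD)w_2 \tag{4}$$

$$p_t\le(\overline P-\underline P)u_t-(\overline P-SU)v_t-(\overline P-SD)w_{t+1}\qquad t=2,\dots,T-1 \tag{5}$$

$$p_T\le(\overline P-\underline P)u_T-(\overline P-SU)v_T. \tag{6}$$

For $TU=1$, each inequality (5) is replaced by the pair

$$p_t\le(\overline P-\underline P)u_t-(\overline P-SD)w_{t+1}-\max(SD-SU,0)\,v_t \tag{7}$$

$$p_t\le(\overline P-\underline P)u_t-(\overline P-SU)v_t-\max(SU-SD,0)\,w_{t+1}. \tag{8}$$

In both cases, for every $t$,

$$0\le u_t\le1 \tag{9}$$

$$v_t\ge0,\quad w_t\ge0 \tag{10}$$

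$$p_t\ge0. \tag{11}$$

Substituting $u_t$ from (1) puts (2) and (3) in the equivalent forms

$$w_t\le a_t(z):=u_{t-1}-\sum_{j=t-TU+1}^{t-1}v_j \tag{12}$$

$$v_t\le b_t(z):=1-u_{t-1}-\sum_{j=t-TD+1}^{t-1}w_j. \tag{13}$$

The functions $a_t$ and $b_t$ are affine and involve only periods before $t$.

## 4. Strength of the Formulation

**Definition 1.** Let $R$ be the set of points $z$ satisfying (1)-(3), (9) and (10). A *schedule* is a binary point of $R$. The *capacity* $h_t(z)$ is the upper bound that the formulation places on $p_t$: the right side of (4), (5) or (6), or, when $TU=1$ and $1<t<T$, the smaller of the right sides of (7) and (8). The linear relaxation and the convex hull of the integer solutions are

$$\overline D_T=\{(z,p)\mid z\in R,\ \ 0\le p_t\le h_t(z)\text{ for }t=1,\dots,T\},$$

$$\overline C_T=\operatorname{conv}\{(z,p)\in\overline D_T\mid z\text{ is a schedule}\}.$$

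In [2], these sets are written with $w$ eliminated through (1). The two versions are equivalent, because on $R$ we have $v_t,w_t\in[0,1]$, and $w$ is binary whenever $u$ and $v$ are.

We first check that the capacity of a schedule has its intended value.

**Proposition 2.** *If $\underline P\le SU,SD\le\overline P$, then $h_t(z)\ge0$ for every schedule $z$ and every $t$.*

*Proof.* By (2) and (12), we have $v_t\le u_t$ and $w_{t+1}\le u_t$, and also $v_t+w_{t+1}\le u_t$ if $TU\ge2$. Hence $h_t(z)=0$ if $u_t=0$. If $u_t=1$, substitution gives the following values, the last of which occurs only for $TU=1$ and $1<t<T$.

| $(v_t,w_{t+1})$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $\underline P+h_t(z)$ | $\overline P$ | $SU$ | $SD$ | $\min(SU,SD)$ |

All four are at least $\underline P$. □

**Lemma 3.** *Every $z\in R$ is a convex combination $\sum_i\lambda_iz^i$ of schedules. If $TU=1$, they can be chosen so that, for each $t=2,\dots,T-1$,*

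$$v^i_t\ge w^i_{t+1}\ \text{ for all } i,\qquad\text{or}\qquad v^i_t\le w^i_{t+1}\ \text{ for all } i. \tag{14}$$

*Proof.* Take one copy of the unit for each $\theta\in[0,1)$. We build schedules $z^\theta$, one period at a time, whose average over $\theta$ is $z$. Every set of copies below is a finite union of half-open intervals, and $|S|$ denotes its length. Such a set has a subset of the same kind of any length between $0$ and $|S|$.

In period 1, put online the copies with $\theta<u_1$. Now let $t\ge2$, and suppose that the variables of periods $1,\dots,t-1$ are binary, satisfy the constraints of $R$ for those periods, and have the required averages. The numbers $a_t(z^\theta)$ and $b_t(z^\theta)$ are already determined. They are integers, and

$$0\le a_t(z^\theta)\le u^\theta_{t-1},\qquad 0\le b_t(z^\theta)\le1-u^\theta_{t-1}.$$

The lower bounds follow from (2) and (3) for period $t-1$; for $t=2$, the sums in (12) and (13) vanish. So $a_t(z^\theta)$ is the indicator of a set $A$ of online copies, and $b_t(z^\theta)$ is the indicator of a set $B$ of offline copies. As $a_t$ and $b_t$ are affine, averaging gives

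$$|A|=a_t(z)\ge w_t,\qquad |B|=b_t(z)\ge v_t.$$

Shut down a set $W_t\subseteq A$ of length $w_t$, and start up a set $V_t\subseteq B$ of length $v_t$. That is, let $w^\theta_t$ and $v^\theta_t$ be the indicators of these sets, and define $u^\theta_t$ by (1). Then $u^\theta_t$ is binary, with average $u_{t-1}+v_t-w_t=u_t$. Every copy satisfies (12) and (13), hence (2) and (3). This completes period $t$.

If $TU=1$ and $t\ge3$, then $A$ consists of all copies online in period $t-1$, so it contains $V_{t-1}$. In this case we choose $W_t\subseteq V_{t-1}$ if $w_t\le v_{t-1}$, and $W_t\supseteq V_{t-1}$ otherwise. This gives (14) for period $t-1$.

Finally, let the $z^i$ be the finitely many distinct schedules obtained, and let $\lambda_i$ be the length of the set of copies that follow $z^i$. □

**Theorem 4** (Gentile et al. [2, Theorem 5])**.** *For all $TU,TD\ge1$ and $\underline P\le SU,SD\le\overline P$, we have $\overline C_T=\overline D_T$.*

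*Proof.* The polyhedron $\overline D_T$ is convex, so it contains $\overline C_T$. Conversely, let $(z,p)\in\overline D_T$, and write $z=\sum_i\lambda_iz^i$ as in Lemma 3. We claim that

$$h_t(z)=\sum_i\lambda_ih_t(z^i)\qquad t=1,\dots,T.$$

This is immediate when $h_t$ is linear. Otherwise, $TU=1$ and $1<t<T$. The right side of (7) minus the right side of (8) equals

$$\big(\overline P-\max(SU,SD)\big)\,(v_t-w_{t+1}). \tag{15}$$

By (14), one and the same right side attains the minimum at every $z^i$, and therefore also at $z$. Thus $h_t$ agrees with a single linear function at all these points, which proves the claim.

Choose $\rho_t\in[0,1]$ with $p_t=\rho_th_t(z)$, and set $p^i_t=\rho_th_t(z^i)$. By Proposition 2, $0\le p^i_t\le h_t(z^i)$, so each $(z^i,p^i)$ is a feasible integer solution. By the claim, $(z,p)=\sum_i\lambda_i(z^i,p^i)$, and this point lies in $\overline C_T$. □

The following remark is not part of the proof. It shows that, for $\underline P<\overline P$, the argument covers every choice of $SU$ and $SD$ for which the statement is true.

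**Remark 5.** The assumption on $SU$ and $SD$ was used only to ensure that $h_t\ge0$ on schedules. If $\underline P<\overline P$, this condition is also necessary for $\overline C_T=\overline D_T$.

Indeed, suppose that $h_t(z')<0$ for a schedule $z'$. Then $(v'_t,w'_{t+1})\ne(0,0)$. If this pair is $(1,1)$, then $\min(SU,SD)<\underline P$. In that case, by (7) and (8), $h_t$ is also negative at a schedule whose only switch is a start-up at $t$ or a shut-down at $t+1$. So we may assume $v'_t\ne w'_{t+1}$.

No feasible integer solution has the same pair $(v_t,w_{t+1})$ as $z'$. Hence one of the inequalities $v_t\le w_{t+1}$ and $v_t\ge w_{t+1}$ is valid for $\overline C_T$ and violated by $z'$. The always-online schedule $z^0$ has $v=w=0$ and capacity $\overline P-\underline P>0$ in every period. For small $\varepsilon>0$, the point $\big((1-\varepsilon)z^0+\varepsilon z',\,0\big)$ therefore lies in $\overline D_T$ and violates that inequality.

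## 5. Conclusion

The convex hull theorem of [2], for a single unit with start-up and shut-down capabilities between its generation limits, follows from one induction over the periods and the identity (15). The proof gives an explicit decomposition of each point of the relaxation into feasible integer solutions, and it contains a proof of the integrality of the minimum up/down polytope. A minimum up time of one period requires only a choice of which copies to shut down. As in [2], ramping constraints are outside the scope of the theorem.
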